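# Blind Spots of Multiclass Adversarial Training on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With three or more classes, projected gradient descent (PGD) can miss an adversarial example even for a linear classifier, because it chases the most likely wrong class rather than the nearest one. We ask whether adversarial training removes such blind spots. We show that it can instead converge to them, on robustly separable data, from every initialization and for every constant step size. This holds for the cross-entropy, margin and reflected losses, and even if the attack targets every wrong class except the least likely one. For $K$ classes, margin $\gamma$ and attack size $\nu$, the robust radius that training guarantees is $\Theta((\gamma-\nu)/\sqrt K)$ whenever $K$ is fixed or $\nu\le\gamma/2$. Training with no attack guarantees $\gamma/\sqrt{K-1}$. In particular, with three classes and unlimited data, adversarial training can fail at its own radius on a distribution where standard training succeeds.

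## 1 Introduction

Adversarial training [MMS+18] fits a model to the points returned by an attack. For a binary linear classifier the PGD attack is exact, and on separable data training succeeds at every radius below the margin [CRWP19, LFXZ20]. The inner maximization is therefore usually treated as a difficulty of non-linear models.

Mianjy and Arora [MA23] analyze both loops for binary two-layer networks, with an attack that maximizes a *reflected* loss. Their multiclass version of this attack greedily targets the most likely wrong class. In their Section 4.3 they give a three-class linear classifier on which it misses an adversarial example. Their experiments nevertheless find that it trains as well as the usual attack, and they suggest that training may not need a strong attack.

That classifier is built by hand. *Would adversarial training ever produce it?* One might expect not, since the outer loss is convex and pushes down every wrong class, targeted or not. We show that it does, and we measure the robustness that remains. Our contributions are the following.

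1. We prove a realization theorem. A linear classifier that hides its least likely class from the attack, in the sense of Definition 3.1, is the limiting direction of adversarial training on some robustly separable distribution. The limit is the same for all initializations, including perfectly robust ones. The example of [MA23] is such a limit.
2. We bound the robust radius that adversarial training guarantees from both sides. The bounds are within a factor $\sqrt2$ for three classes, and within a factor $9$ for any number of classes when $\nu\le\gamma/2$.
3. We show that this radius tends to zero as $\nu\to\gamma$, so it falls below the guarantee of standard training.
4. We show that random starts do not help for a time exponential in the dimension, whereas a single random target does.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The rows of a matrix $W$ are $w_1,\dots,w_K$, and likewise for $U,V,Z$. The standard basis vectors are $e_j$ in the input space and $\mathbf 1_j$ in $\mathbb R^K$. The *ball* of a point is the closed ball of radius $\nu$ around it, and $\Pi$ projects onto the ball of the origin.

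### 1.1 Related Work

**Convergence of training.** For binary linear models, robust guarantees and implicit bias are established in [CRWP19, LFXZ20, ZFG21], and for arbitrary constant step sizes in [FP26]. These works use the exact attack. For homogeneous networks, [LZ22] relate the limit to a margin problem over the adversarial examples that the attack generates. This does not control the examples it misses. Without an attack, gradient descent on multiclass cross-entropy maximizes the margin in Frobenius norm [SHN+18].

**Failures of attacks.** Closest to our work, Gowal et al. [GUQ+19] show that PGD can fail on a fixed multiclass linear model, and that targeting all $K-1$ wrong classes is exact. Further static examples appear in [MA23, RLP+24]. To save time, it is common to target only the few most likely classes [GUQ+19, CH20]. Lindqvist [Lin20] deliberately adds classes that divert untargeted attacks, and [TB19] observe gradient masking in adversarially trained networks. Adversarial training can also hurt robust accuracy when the sample is small [CHY23].

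Our results differ from these in three respects.

- The classifier that fools the attack is learned by the unmodified algorithm, and it attracts every initialization.
- The failure persists with unlimited fresh data, in a linear model that contains a robust solution.
- We quantify the loss of robustness with upper and lower bounds.

Section 2 defines the algorithms. Section 3 states the results and proves the realization theorem from four lemmas. Section 4 applies it to explicit classifiers, and Section 5 discusses limitations. The remaining proofs are in the appendix.

## 2 Preliminaries

Let $K\ge3$ and $\nu>0$. A matrix $W$ with $K$ rows assigns to an input $x$ the logits $Wx$ and the probabilities $p(x)=\operatorname{softmax}(Wx)$. For a label $y$, the *gap* to class $j$ is $(w_y-w_j)\cdot x$. The *margin* $m_W(x,y)$ is the smallest gap over $j\ne y$. For a distribution $\mathcal D$, the robust error at radius $\rho$ is
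$$\varepsilon_\rho(W)=\mathbb P_{\mathcal D}\{m_W(\delta,y)\le0\text{ for some }\delta\text{ with }\|\delta-x\|\le\rho\}.$$

**Algorithm 1** `Atk` PGD Attack

> **Input:** sample $(x,y)$, weights $W$.
> For each run, with objective $J$ and step lengths $\alpha_1,\dots,\alpha_T\ge0$ of sum at least $\nu$:
> set $\xi_1=0$ and $\xi_{s+1}=\Pi\big(\xi_s+\alpha_s\nabla J(x+\xi_s)/\|\nabla J(x+\xi_s)\|\big)$.
> **Output:** among $x$ and the visited points $x+\xi_s$, one whose margin is within $\log K$ of the smallest.

**Algorithm 2** `AdvTr` Adversarial Training

> **Input:** initialization $W_1$, step size $\eta>0$.
> For $t=1,2,\dots$: draw $(x_t,y_t)\sim\mathcal D$, set $\delta_t=\mathtt{Atk}(W_t,x_t,y_t)$, and update
> $W_{t+1}=W_t+\eta(\mathbf 1_{y_t}-p_t)\delta_t^\top$, where $p_t=\operatorname{softmax}(W_t\delta_t)$.

A step with zero gradient is skipped. The slack $\log K$ allows the output to be selected by cross-entropy. We call the attack *score-guided* if it follows one of these rules.

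- **Cross-entropy** [MMS+18]: $J=-\log p_y$.
- **Margin** [CW17]: $J=-m_W(\cdot,y)$.
- **Top-$k$**, for $1\le k\le K-2$: there is a run for each of the $k$ wrong classes $j$ with the largest logits at $x$. Its objective is either the reflected loss $\log p_j$ or the negated gap to $j$ [GUQ+19].

Ties are broken arbitrarily, and the number and lengths of the steps may change between calls. The greedy attack of [MA23] is the top-1 rule with the reflected loss. Remark A.1 covers its unnormalized form.

## 3 Main Results

Predictions depend only on differences of rows, so we take the matrix $U$ below to have rows summing to zero.

**Definition 3.1 (Decoy Pairs).** Let $U\in\mathbb R^{K\times d}$ have affinely independent rows, and let $x_0\in\mathbb R^d$. Put
$$\mathcal L=\operatorname{span}\{u_j-u_1:1<j<K\},\qquad \mathcal P=\{x_0+\xi:\xi\in\mathcal L,\ \|\xi\|\le\nu\}.$$
We call $(U,x_0)$ a *decoy pair* if, everywhere on $\mathcal P$, class $1$ has margin greater than $1$ and class $K$ has strictly the smallest logit. Its *hidden radius* is
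$$\rho_0=(u_1-u_K)\cdot x_0/\|u_1-u_K\|.$$

Classes $2,\dots,K-1$ are the decoys, and $\mathcal P$ is the slice of the ball that an attack explores while chasing them. Any positive margin can be made greater than $1$ by rescaling $U$. If $\rho_0<\nu$, the ball contains an adversarial example outside this slice.

**Theorem 3.2 (Realization).** *Let $(U,x_0)$ be a decoy pair and $\epsilon\in(0,1)$. There is a finitely supported distribution on $\mathbb R^{d+K+1}\times[K]$, on which some linear classifier has $\varepsilon_\nu=0$, with the following property. For every score-guided attack, every $W_1$ and every $\eta>0$, almost surely:*

1. *$W_t/\log t\to U$, where $U$ is padded with zero columns.*
2. *For all large $t$, the attack returns a correctly classified point at every point of the support.*
3. *For every $\rho>\rho_0$, we have $\varepsilon_\rho(W_t)\ge1-\epsilon$ for all large $t$.*

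To measure how much is lost, we use a margin condition. For $K=2$ it reduces to that of [MA23].

**Assumption 3.3.** The inputs are bounded. There is a matrix $V$ with $\|v_i-v_j\|\le1$ for all $i,j$, such that $m_V(x,y)\ge\gamma$ almost surely.

Such a $V$ is robust at every radius below $\gamma$. The *guaranteed radius* $\rho^*$ of an attack is the supremum of those $\rho$ for which $\liminf_t\varepsilon_\rho(W_t)=0$ almost surely, for all $W_1$, all $\eta$, and all distributions satisfying Assumption 3.3.

**Theorem 3.4 (Guaranteed Radius).** *For $0<\nu<\gamma$, every score-guided attack satisfies*
$$\frac{\gamma-\nu}{\sqrt{K-1}}\ \le\ \rho^*\ \le\ \min\left\{\gamma-\nu,\ \frac{3(\gamma+\nu)}{\sqrt{K+2}}\right\}.$$
*Standard training, in which $\delta_t=x_t$, satisfies $\rho^*\ge\gamma/\sqrt{K-1}$.*

The upper bound comes from Theorem 3.2, so it does not rely on a bad initialization or step size. We now draw some consequences.

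**Worse Than No Adversary.** Once $\gamma-\nu<\gamma/\sqrt{K-1}$, the attack lowers the guarantee. With three classes this happens at the training radius itself.

**Corollary 3.5.** *Let $K=3$, $\gamma/2<\nu<\gamma/\sqrt2$ and $\epsilon\in(0,1)$. There is a distribution satisfying Assumption 3.3 on which the following hold almost surely, for every $W_1$ and $\eta$. Standard training has $\liminf_t\varepsilon_\nu(W_t)=0$. Training with any score-guided attack has $\varepsilon_\nu(W_t)\ge1-\epsilon$ for all large $t$.*

The mechanism is as follows. A point stops driving the weights once its gaps exceed $\log t$. Where the attack works, it forces weights of size $\log t/(\gamma-\nu)$. With such weights, a point at distance $\gamma-\nu$ from a boundary already has gap $\log t$. If the attack on that point follows a decoy, nothing pushes the boundary away.

**Role of the Number of Classes.** Robustness at the training radius is guaranteed if $\nu<\gamma/(1+\sqrt{K-1})$, and it can fail if $\nu>\gamma\min\{1/2,5/\sqrt K\}$. The threshold is therefore $\Theta(\gamma/\sqrt K)$. In the worst case, targeting $K-2$ of the $K-1$ wrong classes gains at most a constant factor over targeting none.

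**Random Starts.** In high dimension a random start barely changes the logits, so it does not reveal the hidden class.

**Theorem 3.6.** *Embed the distribution of Theorem 3.2 in $\mathbb R^D$, and fix $\rho>\rho_0$. There are $\Lambda,c>0$, independent of $D$, such that the following holds. Let each call of the attack make at most $e^{cD}$ runs, each started at a uniform point of the ball and with total step length at least $\Lambda\nu$. Then, with probability at least $1-2de^{-cD}$,*
$$\varepsilon_\rho(W_t)\ge1-\epsilon\quad\text{for all }t_0\le t\le e^{cD}.$$
*The time $t_0$ is almost surely finite. It depends on the sample sequence, on $\eta$ and on a bound for $\|W_1\|$, but not on $D$.*

**Random Targets.** The failure comes from choosing targets by their scores. Random targets are used in practice [XWM+19], and the usual perceptron argument shows that one per step is enough.

**Proposition 3.7.** *Let the attack return a minimizer, over the ball, of the gap to one uniformly random wrong class. Under Assumption 3.3 with $\nu<\gamma$,*
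$$\frac1T\sum_{t\le T}\mathbb E\,\varepsilon_\nu(W_t)\le(2+o(1))\frac{(K-1)^2\log T}{\eta(\gamma-\nu)^2T}.$$

### 3.1 Proof Sketch

The attack can be discontinuous in $W$, so we cannot rely on a decreasing loss. We use instead the following refinement of the perceptron analysis in [FCG21, MA23], which holds for any attack. Put
$$\mu_t=\eta(1-p_{t,y_t}),\quad M_t=\sum_{s<t}\mu_s,\quad N_t=2\sum_{s<t}\mu_s\log s,\quad \kappa=\liminf_t\frac{N_t}{\log^2t}.$$

**Lemma 3.8.** *Suppose the $\delta_t$ are bounded and $m_Z(\delta_t,y_t)\ge1$ for all $t\ge t_1$. Then $M_t\le(2\|Z\|^2+o(1))\log t$ and $\|W_t\|^2\le N_t+O(\log t)$. Moreover,*
$$\limsup_t\|W_t/\log t-Z\|^2\le\|Z\|^2-\kappa.$$

Thus a lower bound on the growth of the norm determines the direction of the iterates.

**The distribution.** A *frame* for $U$ is a set $\mathcal F$ of pairs $i<j$, with vectors $a_{ij}\in\mathbb R^d$ and weights $c_{ij}>0$, such that
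$$(u_i-u_j)\cdot a_{ij}=1,\qquad U=\sum_{\mathcal F}c_{ij}(\mathbf 1_i-\mathbf 1_j)a_{ij}^\top.\tag{1}$$
It follows that $\sum c_{ij}=\|U\|^2$. A frame always exists: the *canonical* one uses all pairs, with $a_{ij}=(u_i-u_j)/\|u_i-u_j\|^2$ and $c_{ij}=\|u_i-u_j\|^2/K$.

Fix a frame and put $b_{ij}=a_{ij}+\nu(u_i-u_j)/\|u_i-u_j\|$. Define
$$G=2\|U\|+3,\quad L=\nu+\max_{\mathcal F}\|b_{ij}\|,\quad A=3+2G\nu,\quad B=2A(4GL+2).$$
By affine independence there are $h_j^0\in\mathbb R^d$ such that $Uh_j^0-\mathbf 1_j$ has equal entries. Put $h_j=h_j^0+Se_{d+j}$ and $e_*=e_{d+K+1}$. The constant $S>0$ is arbitrary for now and is chosen in Section 4. The support consists of three kinds of points.

- **Drivers.** For $(i,j)\in\mathcal F$, the point $B(h_i+h_j)+b_{ij}$ has label $i$, and $B(h_i+h_j)-b_{ij}$ has label $j$. The other class of the pair is the driver's *partner*.
- **Anchors.** For $(i,j)\in\mathcal F$ and $l\notin\{i,j\}$, the point $A(2h_i+h_j+h_l)$ has label $i$, and $A(h_l-h_j)$ has label $l$.
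- **The victim.** The point $x_0+Qe_*$ has label $1$, where $Q\ge2\nu$ is large.

The victim has probability $1-\epsilon$, and the other points share the rest equally. Under $U$, the margin is at least $3$ on the ball of an anchor, and its minimum on the ball of a driver is exactly $1$.

The drivers pull the iterates toward $U$, and the anchors make the attack accurate on the drivers. The coordinate $e_*$ offers a cheap way to make the victim robust. The main task is to show that training does not make lasting use of it.

To treat random starts at the same time, let $P$ project onto the first $d$ coordinates. For $\theta>0$, a *$\theta$-attack* may start each run at any $\xi_1$ with $\|\xi_1\|\le\nu$ and $\|P\xi_1\|\le\theta\nu$, and each run has total length at least $\nu/\theta$. A $0$-attack is Algorithm 1.

The next three lemmas concern score-guided $\theta$-attacks with small $\theta\ge0$. Their $O(\cdot)$ constants depend only on $\nu$, the decoy pair, the frame and $S$. Terms $o(1)$ vanish as $\lambda$ or $t$ grows with everything else fixed.

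**Lemma 3.9.** *Suppose $\|W\|\le G\lambda$ and every driver and anchor has margin at least $\lambda/2$. Let $(x,y)$ be a driver with partner $y'$, and put $v=w_{y'}-w_y$. On the ball of $x$, every other logit is at least $2\lambda$ below those of both $y$ and $y'$. Moreover $\|v\|\ge\lambda/(2L)$, and the output $x+\xi$ satisfies $v\cdot\xi\ge(1-2\theta-o(1))\nu\|v\|$.*

**Lemma 3.10.** *For large $Q$, some $Z$ with $\|Z\|\le\|U\|+1$ has margin at least $1$ on the ball of every support point. Almost surely, $\kappa\ge\|U\|^2-O(\theta)$ and $\limsup_t\|W_t/\log t-U\|=O(1/Q+\sqrt\theta)$.*

This accuracy does not determine the logits at the victim, because there the error is multiplied by $Q$. We therefore track the vector $\zeta=QWe_*\in\mathbb R^K$ separately.

**Lemma 3.11.** *There are $\sigma,\tau\in(0,1)$, independent of $Q$, such that the following holds for large $\lambda$ whenever $\|W/\lambda-U\|\le\tau$ and $\theta\le\tau$. Call a class $j$ low if $\zeta_j\le\min_i\zeta_i+\sigma\lambda$. At the attack's output $\delta$ on the victim, the gap to every low class $j\ne1$ is at least $(1+\sigma)\lambda$. If class $K$ is low, then also $m_U(\delta,1)\ge1$.*

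*Proof of Theorem 3.2.* Write $\lambda=\log t$, and let $\zeta$ be the vector above for $W_t$. The drivers and anchors do not depend on $Q$. By Lemma 3.10, we can therefore fix $Q$ so large that the following hold for all small $\theta$ and all large $t$:

- Lemmas 3.9 and 3.11 apply to $W_t$.
- The margin is at least $2\lambda$ on the balls of the anchors.
- The margin is at least $\lambda/2$ on the balls of the drivers.

A training step adds $\eta Q(\delta_t\cdot e_*)(\mathbf 1_{y_t}-p_t)$ to $\zeta$, so $\sum_j\zeta_j$ is constant. We show that $\min_j\zeta_j$ essentially never decreases. There are three cases.

1. *An anchor is drawn.* Then $|\delta_t\cdot e_*|\le\nu$ and $1-p_{t,y_t}\le Kt^{-2}$. These changes are summable over $t$.

2. *A driver is drawn.* Lemma 3.9 gives $\|\xi-\nu v/\|v\|\|^2\le(4\theta+o(1))\nu^2$. Hence
$$\delta_t\cdot e_*=\frac{\nu(\zeta_{y'}-\zeta_y)}{Q\|v\|}+O(\sqrt\theta)+o(1).$$
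Every class other than $y,y'$ has probability at most $t^{-2}$. Up to a summable error and an error of size $(O(Q\sqrt\theta)+o(1))\mu_t$, the step therefore adds
$$\beta(\zeta_{y'}-\zeta_y)(\mathbf 1_y-\mathbf 1_{y'}),\qquad\beta=\mu_t\nu/\|v\|.$$
For large $t$ we have $\beta\in[0,1]$. This replaces $\zeta_y$ and $\zeta_{y'}$ by convex combinations of the two, which cannot lower the minimum.

3. *The victim is drawn.* Then $0\le\delta_t\cdot e_*\le2Q$. So $\zeta_1$ does not decrease, and each other $\zeta_j$ decreases by at most $2\eta Q^2p_{t,j}$. A class that is not low stays above the old minimum once $\sigma\lambda\ge2\eta Q^2$. For a low class, Lemma 3.11 gives $p_{t,j}\le t^{-1-\sigma}$, which is summable.

Summing over time and using $M_t\le(2\|Z\|^2+o(1))\lambda$, we get $\min_j\zeta_j\ge-(O(Q\sqrt\theta)+o(1))\lambda$. Since the sum of the entries is constant,
$$\max_j\zeta_j-\min_j\zeta_j\le(O(Q\sqrt\theta)+o(1))\lambda.\tag{2}$$
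For small $\theta$, every class is therefore eventually low. Lemma 3.11 now gives claim 2. It also shows that $U$ has margin at least $1$ on every attacked point from some time on.

We may thus apply Lemma 3.8 with $U$ in place of $Z$. Since $\kappa\ge\|U\|^2-O(\theta)$, this gives $\limsup_t\|W_t/\lambda-U\|=O(\sqrt\theta)$. By (2), the distance from the victim to the hyperplane where classes $1$ and $K$ tie is
$$\frac{(w_1-w_K)\cdot x_0+\zeta_1-\zeta_K}{\|w_1-w_K\|}=\rho_0+O(Q\sqrt\theta)+o(1).\tag{3}$$
Taking $\theta=0$ gives claims 1 and 3. The matrix $Z$ of Lemma 3.10 has $\varepsilon_\nu(Z)=0$. □

## 4 Explicit Instances

We apply Theorem 3.2 to three decoy pairs. The first answers our opening question. The other two prove the upper bound in Theorem 3.4, using the following criterion.

**Lemma 4.1.** *Suppose $V\in\mathbb R^{K\times d}$ has $\|v_i-v_j\|\le1$ for all $i,j$, and $(v_i-v_j)\cdot b_{ij}>\gamma$ for all $(i,j)\in\mathcal F$. Then, for all large $S$ and $Q$, the distribution of Section 3.1 satisfies Assumption 3.3.*

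### 4.1 The Hand-Built Example

In [MA23] the rows are $2e_1,e_1,10e_2\in\mathbb R^2$, the point is $x_0=(1,0)$, and $\nu=0.3$. The slice $\mathcal P$ is $\{(s,0):0.7\le s\le1.3\}$, and the logits on it are $(2s,s,0)$. After doubling and centering the rows, we obtain a decoy pair with $\rho_0=2/\sqrt{104}<0.2$. So this classifier is the limit of adversarial training, from every initialization, on a distribution with at most $13$ points in $\mathbb R^6$.

### 4.2 Nearly Identical Classes

Let $d=K$, and fix $H>0$ with $1/H>\gamma-\nu$. Before centering, take
$$u_j=se_j\ \ (j<K),\qquad u_K=He_K,\qquad x_0=\frac{1+\sqrt s}{s}e_1-\frac{\sqrt s}{H}e_K.$$
The logits at $x_0$ are $(1+\sqrt s,0,\dots,0,-\sqrt s)$. On $\mathcal P$, the last logit is constant and the others change by at most $s\nu$. For small $s>0$ this is a decoy pair with $\rho_0\le(1+2\sqrt s)/H$.

Use the canonical frame, and take $v_j=\sqrt s\,e_j$ for $j<K$ and $v_K=\sqrt{1-s}\,e_K$. These rows are within distance $1$ of each other for $s\le1/2$. For $i<j<K$ we have $(v_i-v_j)\cdot b_{ij}\ge1/\sqrt s$. As $s\to0$, we also have $(v_j-v_K)\cdot b_{jK}\to\nu+1/H>\gamma$. So Lemma 4.1 applies for small $s$. Since $1/H$ can be arbitrarily close to $\gamma-\nu$, we conclude that $\rho^*\le\gamma-\nu$.

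When $\nu>\gamma/2$, we can arrange that $\rho_0<\nu$. Together with the lower bound for standard training, this proves Corollary 3.5.

### 4.3 One Class Against Many

Let $d=K-1$, $\bar e=e_1+\dots+e_{K-1}$, $c=1/(3\gamma)$ and $a=1+\tfrac32c\nu$. Take
$$u_j=-ce_j\ \ (j<K),\qquad u_K=c\bar e,\qquad x_0=(\bar e/K-ae_1)/c.$$
Up to a common shift, the logits at $x_0$ are $(a,0,\dots,0,-\tfrac32c\nu)$. On $\mathcal P$, the last logit is constant and the others change by at most $c\nu$. The gaps to the decoys stay at least $a-\sqrt2c\nu>1$. So this is a decoy pair, and
$$\rho_0=\frac{1+3c\nu}{c\sqrt{K+2}}=\frac{3(\gamma+\nu)}{\sqrt{K+2}}.$$

The pairs $(j,K)$ form a frame with $a_{jK}=-e_j/(2c)$ and $c_{jK}=2c^2$. Take $v_j=-e_j/\sqrt2$ for $j<K$ and $v_K=0$. Then $(v_j-v_K)\cdot b_{jK}\ge1/(2\sqrt2c)>\gamma$, so Lemma 4.1 applies. This proves the second upper bound in Theorem 3.4.

## 5 Discussion

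For binary linear models, PGD adversarial training certifies every radius below the margin in the limit. We have shown that this ends at three classes, and that the radius one can count on shrinks with both the number of classes and the size of the attack. Several questions remain.

**The joint regime.** The bounds in Theorem 3.4 do not match when $K\to\infty$ and $\nu\to\gamma$ together.

**Finite time.** Our negative results concern all sufficiently late iterates. We give no useful bound on when the failure begins, and we do not rule out robust early iterates. The constructed inputs are also large compared with $\gamma$.

**Other models and norms.** The averaging step in our proof uses both linearity and the Euclidean form of the attack. We do not treat $\ell_\infty$ attacks or hidden layers, and we have not tested how often decoy classes arise on natural data.

## A Appendix

We repeatedly use three facts. A class with gap $g$ has probability at most $e^{-g}$. A point with margin $m$ has $1-p_y\ge1/(1+e^m)$. The output of a score-guided attack has margin at most $m_W(x,y)+\log K$.

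*Proof of Lemma 3.8.* For $s\ge t_1$,
$$\langle W_{s+1}-W_s,Z\rangle=\eta\sum_{j\ne y_s}p_{s,j}(z_{y_s}-z_j)\cdot\delta_s\ge\mu_s.$$
Hence $M_t\le\langle W_t,Z\rangle+O(1)$.

Let $g_j$ be the gaps of $W_s$ at $\delta_s$, and let $R$ bound $\|\delta_s\|$. Then
$$p_{s,j}g_j\le p_{s,j}\log s+e^{-g_j}(g_j-\log s)_+\le p_{s,j}\log s+1/s.$$
Since $\|\mathbf 1_y-p\|^2\le2(1-p_y)$, it follows that
$$\|W_{s+1}\|^2-\|W_s\|^2\le2\mu_s\log s+2\eta K/s+2\eta R^2\mu_s.$$
Summing gives $\|W_t\|^2\le N_t+O(M_t+\log t)$. Combining this with $N_t\le2M_t\log t$ and $M_t\le\|Z\|\|W_t\|+O(1)$ gives the first two claims.

For the last claim, put $\lambda=\log t$ and $N(u)=2\sum_{\log s<u}\mu_s\log s$. Then
$$\int_0^\lambda\frac{N(u)}{u^2}\,du=2\sum_{2\le s<t}\mu_s\Big(1-\frac{\log s}{\lambda}\Big)\le2M_t-\frac{N_t}\lambda.$$
Divide by $\lambda$, and substitute $M_t\le\langle W_t,Z\rangle+O(1)$ and $N_t\ge\|W_t\|^2-O(\lambda)$. This gives
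$$\|W_t/\lambda-Z\|^2\le\|Z\|^2-\frac1\lambda\int_0^\lambda\frac{N(u)}{u^2}\,du+O(1/\lambda).\tag{4}$$
For $\log(s-1)<u\le\log s$ we have $N(u)/u^2\ge N_s/\log^2s$. So the average in (4) is at least $\kappa-o(1)$. □

*Proof of Lemma 3.9.* Let the driver belong to the pair $(i,j)$, and put $\bar x=B(h_i+h_j)$. For $l\notin\{i,j\}$, the two anchors differ by $2A(h_i+h_j)$. Adding their gaps between classes $i$ and $l$ gives
$$(w_i-w_l)\cdot\bar x\ge B\lambda/(2A)=(4GL+2)\lambda.$$
Differences of rows have norm at most $2G\lambda$. The driver with label $j$ is correctly classified, so $(w_j-w_i)\cdot\bar x\ge-2GL\lambda$. The ball of $x$ lies within distance $L$ of $\bar x$, which proves the first claim. Adding the partner gaps of the two drivers gives $2(w_i-w_j)\cdot b_{ij}\ge\lambda$, so $\|v\|\ge\lambda/(2L)$.

Under the top-$k$ rule some run targets $y'$, and we consider that run. Under the other rules we consider any run. Up to a positive factor, each of its gradients is a convex combination of row differences that puts weight at least $1-Ke^{-2\lambda}$ on $v$. So the normalized gradients $\hat g_s$ are within $\iota=o(1)$ of $n=v/\|v\|$.

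Suppose $\theta=0$. If the projection never acts, the last iterate has $n\cdot\xi\ge(1-\iota)\sum\alpha_s\ge(1-\iota)\nu$. Otherwise some iterate has norm $\nu$. It is a nonnegative combination of the $\hat g_s$, so it satisfies the same bound.

Suppose $\theta>0$. The optimality condition for the projection gives
$$2\alpha_s\hat g_s\cdot(\nu n-\xi_{s+1})\le\|\nu n-\xi_s\|^2-\|\nu n-\xi_{s+1}\|^2.$$
The right sides sum to at most $4\nu^2$, and $\sum\alpha_s\ge\nu/\theta$. Hence some iterate has $n\cdot\xi\ge(1-2\theta-2\iota)\nu$.

On the ball, the margin equals $m_W(x,y)-v\cdot\xi$. The output rule therefore loses at most $\log K=o(\|v\|)$ in $v\cdot\xi$. □

*Proof of Lemma 3.10.* Take
$$Z=(1+C/Q^2)U+(C'/Q)\mathbf 1_1e_*^\top.$$
On the ball of the victim, the second term adds at least $C'/2$ to every gap. So a large constant $C'$ gives margin at least $1$ there, whenever $Q^2\ge C$.

For a driver or anchor $(x,y)$, the smallest gap to $j$ on the ball is $(z_y-z_j)\cdot x-\nu\|z_y-z_j\|$. The vector $e_*$ is orthogonal to $x$ and to the rows of $U$, and those rows are distinct. The second term of $Z$ therefore lowers this gap by only $O(Q^{-2})$, which a large constant $C$ offsets.

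Thus $Z$ has margin at least $1$ on all the balls, with $\|Z-U\|=O(1/Q)$ and $\|Z\|^2=\|U\|^2+O(Q^{-2})$. By Lemma 3.8, $\limsup_t\|W_t\|/\log t\le2\|Z\|<G$.

Next, divide time into consecutive blocks whose length is the total number of drivers and anchors. Call a block *complete* if each of these points is drawn in it. By the strong law of large numbers, almost surely the number of complete blocks in $[t/2,t)$ grows linearly in $t$. Since $M_t$ grows at most logarithmically, one of these blocks has $\sum\mu_s\le t^{-1+o(1)}$.

Put $\lambda=\log t$. Within this block the weights move by $o(1)$, and every attacked point has margin at least $(1-o(1))\lambda$. Hence every driver and anchor has margin at least $(1-o(1))\lambda$ under every iterate of the block. Lemma 3.9 therefore applies, and shows that the attack on each driver comes within $(O(\theta)+o(1))\lambda$ of the smallest partner gap on its ball.

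So under the first iterate $W$ of the block, every partner gap is at least $(1-O(\theta)-o(1))\lambda$ on the whole ball. The points $B(h_i+h_j)\pm a_{ij}$ lie in the balls of the two drivers of $(i,j)$. Adding their gaps gives
$$(w_i-w_j)\cdot a_{ij}\ge(1-O(\theta)-o(1))\lambda.$$
By (1), $\langle W,U\rangle\ge(1-O(\theta)-o(1))\lambda\|U\|^2$. Since $N_t\ge\|W\|^2-o(\lambda^2)$, Cauchy–Schwarz gives $\kappa\ge\|U\|^2-O(\theta)$. Finally, Lemma 3.8 yields $\limsup_t\|W_t/\log t-Z\|^2=O(Q^{-2}+\theta)$. □

*Proof of Lemma 3.11.* By compactness there are $r>0$ and $\sigma\in(0,1)$ with the following property. Within distance $r$ of $\mathcal P$, class $1$ has margin at least $1+3\sigma$ under $U$, and class $K$ trails every other class by at least $3\sigma$.

The logits of $W$ at $x_0+Qe_*+\xi$ are $W(x_0+\xi)+\zeta$. For small $\tau$ and $\|\xi\|\le\nu$, their differences are within $\sigma\lambda$ of the differences of
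$$\lambda U(x_0+P\xi)+\zeta.\tag{5}$$

Let $1<j<K$ be low. Under $U$, the gap to $j$ attains its minimum over the ball of $x_0$ at a point of $\mathcal P$, so it is at least $1+3\sigma$ on the whole ball. Since $\zeta_1-\zeta_j\ge-\sigma\lambda$, the gap under $W$ is at least $(1+\sigma)\lambda$.

Now let $K$ be low. We claim that $x_0+P\xi$ is within $r$ of $\mathcal P$ for every iterate $\xi$ of every run. By (5), this gives both remaining assertions.

By (5), class $K$ trails every other class by at least $\sigma\lambda$ under $W$ wherever the claimed bound holds. This includes the victim itself, so no top-$k$ run targets $K$. The claim holds for $\xi_1$ if $\tau\nu\le r$. Suppose it holds for $\xi_1,\dots,\xi_s$.

Up to a positive factor, the gradient at each of these points is a convex combination $g_i$ of row differences. For the objective $\log p_j$ these differences are $w_j-w_l$ with $l\ne j$, weighted in proportion to $p_l$. For the other objectives they are $w_l-w_1$ with $l\ne1$. In all cases the term involving $w_K$ has weight at most $e^{-\sigma\lambda}$. So for large $\lambda$, each $g_i/\lambda$ is within $O(\tau)$ of the set
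$$\operatorname{conv}\{u_j-u_l:l<K,\ l\ne j\}\quad\text{or}\quad\operatorname{conv}\{u_l-u_1:1<l<K\},$$
respectively. This set is fixed during the run and lies in $\mathcal L$. By affine independence, some vector $\phi$ has inner product $1$ with all its points. There are finitely many such sets, so $\|\phi\|=O(1)$, and $\phi\cdot g_i/\lambda\ge1/2$ for small $\tau$.

Since $\Pi$ only rescales, we can write $\xi_{s+1}=\beta_0\xi_1+\sum_{i=1}^s\beta_ig_i/\lambda$ with $\beta_0\in[0,1]$ and $\beta_i\ge0$. Taking the inner product with $\phi$ gives $\sum_{i\ge1}\beta_i\le4\nu\|\phi\|$. So $P\xi_{s+1}$ is within $\theta\nu+O(\tau)$ of $\mathcal L$, regardless of the number of steps. Its orthogonal projection onto $\mathcal L$ has norm at most $\nu$. For small $\tau$ this completes the induction. □

*Proof of Lemma 4.1.* Let $\gamma'=\min_{\mathcal F}(v_i-v_j)\cdot b_{ij}>\gamma$ and $\Gamma=\gamma'+L$. Extend $V$ to a matrix $V'$ by the columns
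$$V'e_{d+j}=(\Gamma\mathbf 1_j-Vh_j^0)/S,\qquad V'e_*=(\gamma'+\|x_0\|)\mathbf 1_1/Q.$$
Then $V'h_j=\Gamma\mathbf 1_j$, so the anchors have margin $A\Gamma\ge\gamma'$. Each driver has gap at least $\gamma'$ to its partner, and at least $B\Gamma-L\ge\gamma'$ to the other classes. The victim has margin at least $\gamma'$.

The rows of $V'$ are within $1+O(1/S+1/Q)$ of each other, with a constant independent of $S$ and $Q$. So $(\gamma/\gamma')V'$ satisfies Assumption 3.3 for large $S$ and $Q$. We fix $S$ first, and then take $Q$ large enough for Theorem 3.2 as well. □

*Proof of Theorem 3.4.* Section 4 gives the upper bound. For the lower bound, let $Z$ be $V/(\gamma-\nu)$ with its mean row subtracted. It has margin at least $1$ on every attacked point, and
$$\|Z\|^2=\frac1K\sum_{i<j}\|z_i-z_j\|^2\le\frac{K-1}{2(\gamma-\nu)^2}.\tag{6}$$
Fix $\rho<(\gamma-\nu)/\sqrt{K-1}$, and choose $\chi\in(0,1)$ with $\sqrt2\rho\|Z\|<1-\chi$. Let
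$$\pi_s=\mathbb P_{\mathcal D}\{m_{W_s}(x,y)\le(1-\chi)\log s\}.$$
If the sample at time $s$ lies in this event, then $\mu_s\ge\eta s^{\chi-1}/(2K)$. The bound on $M_t$ in Lemma 3.8 is deterministic here, so $\mathbb E\sum_{s<t}s^{\chi-1}\pi_s=O(\log t)$. The average of $\pi_s$ over $[2^n,2^{n+1})$ thus has expectation $O(n2^{-\chi n})$. This is summable in $n$, so these averages tend to zero almost surely.

Lemma 3.8 also gives $\kappa\le\|Z\|^2$. Since $N_t$ is nondecreasing, there is a sequence $t\to\infty$ along which $\max_{s\le t}\|W_s\|\le(\|Z\|+o(1))\log t$. For each such $t$, choose $s\in[t/4,t]$ with $\pi_s=o(1)$. A perturbation of size $\rho$ changes a gap by at most $\sqrt2\rho\|W_s\|$, which is less than $(1-\chi)\log s$ for large $t$. Hence $\varepsilon_\rho(W_s)\le\pi_s\to0$.

The same argument with $\nu=0$ covers standard training. □

*Proof of Theorem 3.6.* Fix $\theta>0$ so small that the proof of Theorem 3.2 applies and the right side of (3) is eventually below $\rho$. Put $\Lambda=1/\theta$.

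That proof uses randomness only to count complete blocks. All its other estimates, including (4), are uniform over $\theta$-attacks, over the ambient dimension, and over bounded $W_1$. So the time $t_0$ after which (3) stays below $\rho$ can be chosen as stated.

A coordinate of a uniform point in the unit ball of $\mathbb R^D$ exceeds $u$ in absolute value with probability at most $2e^{-Du^2/2}$. This follows from the spherical cap bound in [Bal97]. Hence a random start has $\|P\xi_1\|>\theta\nu$ with probability at most $2de^{-\theta^2D/(2d)}$.

Replacing every such start by $0$ gives a $\theta$-attack. Take $c=\theta^2/(6d)$. By a union bound over at most $e^{2cD}$ runs, no replacement occurs up to time $e^{cD}$, except with probability $2de^{-cD}$. □

*Proof of Proposition 3.7.* Suppose the ball of $x_t$ contains a point of nonpositive margin. With probability at least $1/(K-1)$ the attack returns such a point, and then $\mu_t\ge\eta/2$. So
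$$\sum_{t\le T}\mathbb E\,\varepsilon_\nu(W_t)\le2(K-1)\,\mathbb E M_{T+1}/\eta.$$
Now apply Lemma 3.8 with the matrix $Z$ of (6). □

**Remark A.1 (The unnormalized greedy attack).** The attack of [MA23] takes $T$ steps $\eta_{\mathtt{atk}}\nabla\log p_j$ from $x$, and returns the iterate with the largest $p_j$. Theorems 3.2 and 3.4 hold for it whenever $\eta_{\mathtt{atk}}T$ is bounded away from zero.

Indeed, $p_j(\delta)\ge p_j(x)$ implies $m_W(\delta,y)\le\max\{m_W(x,y),0\}+\log K$, which suffices wherever we compare these two margins. Lemma 3.9 is applied only when the output has margin at least $\lambda/2$. In that case $p_y=1-o(1)$ at every iterate. So the step lengths sum to at least $\eta_{\mathtt{atk}}T\|v\|/2\ge\nu$ for large $\lambda$, and the output's margin is within $o(1)$ of the smallest visited. Lemma 3.11 uses neither the step lengths nor the output rule.
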